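# Latent Variable Representation without Eigendecay: Tight Sample Complexity for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable transition models give reinforcement learning (RL) a linear representation that may be infinite-dimensional. The existing guarantee for learning this representation needs a kernel with fast eigendecay, and its exponent in $1/\varepsilon$ diverges as the decay approaches $1/j$. In this paper, we determine the minimax sample complexity for every spectrum, up to one logarithmic factor. It is $\Gamma|\mathcal A|\log|\mathcal P|/((1-\gamma)^3\varepsilon^2)$ episodes, where $\mathcal P$ is the model class and $\Gamma$ is an explicit clipped and truncated $\ell_2$ norm of the eigenvalues. In particular, the rate $\varepsilon^{-2}$ requires no eigendecay at all. Slow decay is paid for in the number of actions instead. Under decay $j^{-\beta}$ and at high accuracy, the optimal exponent of $|\mathcal A|$ is $\max\{1,3/2-\beta\}$.

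## 1 Introduction

RL in large state spaces depends on a good representation, which usually has to be learned during exploration. Low-rank Markov decision processes (MDPs) are the standard model for this problem (Agarwal et al., 2020; Uehara et al., 2022). For finite rank, Huang & Cheng (2026) recently obtained upper and lower bounds that match up to logarithms.

Continuous latent variable models generally have infinite rank. Ren et al. (2023) handle them with the Latent Variable Representation (LV-Rep), which places the latent densities in a reproducing kernel Hilbert space (RKHS). If the kernel eigenvalues decay as $j^{-\beta}$ with $\beta>1$, their sample complexity scales as $\varepsilon^{-2(\beta+1)/(\beta-1)}$. They also point out that, under a plain $L_2$ normalization, they cannot avoid polynomial dependence on $|\mathcal P|$. Truncating the spectrum and appealing to finite-rank theory does not settle either issue, because the truncated rank grows with $1/\varepsilon$ and is infinite when the eigenvalues do not decay. We therefore ask:

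> *Which part of the spectrum determines the cost of learning a latent variable representation, and is any decay needed?*

We answer both parts. Our contributions are as follows.

- We give an exploration algorithm based on maximum likelihood estimation (MLE) and a density-ratio bonus that does not use the kernel (Section 3).
- We show that all state distributions reachable in a normalized linear MDP lie, up to arbitrarily small error, under one function of bounded mass. The bound does not involve the dimension (Theorem 6).
- We prove a PAC guarantee for every spectrum. It improves each of the three regimes of Ren et al. (2023) and resolves the $L_2$ case (Theorem 1).
- We prove a matching lower bound for every spectrum, using latent variable models with their normalization (Theorem 2).

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has states $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, an unknown transition $T^*$, a known reward $r:\mathcal X\to[0,1]$ on $\mathcal X=\mathcal S\times\mathcal A$, a known initial distribution $\rho_0$, and a discount $\gamma\in(0,1)$. We write $x_t=(s_t,a_t)$, $T_x=T(\cdot|x)$ and $P(f)=\int f\,dP$. Distributions are identified with their densities relative to a fixed reference measure, and all maps are assumed measurable.

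The value of a policy is $V^\pi=\mathbb E_{T^*,\pi}\sum_t\gamma^tr(x_t)$. Let $\pi^*$ be an optimal deterministic policy. We call $\pi$ $\varepsilon$-optimal if $V^{\pi^*}-V^\pi\le\varepsilon$. Throughout,
$$H=\frac1{1-\gamma},\qquad \varepsilon\in(0,H],\qquad \tau=\frac{\varepsilon}{H^2}.$$

An episode reveals $s_0,a_0,\dots,a_{\ell-1},s_\ell$. Its length is drawn independently, with $\Pr(\ell=t+1)=(1-\gamma)\gamma^t$. This is the geometric roll-in of Ren et al. (2023), up to a constant number of final steps. We have $\mathbb E\ell=H$ and
$$J(\pi):=\mathbb E_{T^*,\pi}[1-r(x_{\ell-1})]=1-V^\pi/H.$$

### 2.2 Latent Variable Models as Linear MDPs

A latent variable model has the form $T(s'|x)=\int_{\mathcal Z}p(z|x)p(s'|z)\,dz$. For a Mercer kernel $\mathsf k$ on $\mathcal Z$, the LV-Rep normalization is
$$\|p(\cdot|x)\|_{\mathcal H_{\mathsf k}}\le1,\qquad \Big\|\int p(s'|\cdot)g(s')\,ds'\Big\|_{\mathcal H_{\mathsf k}}\le C\|g\|_\infty. \tag{1}$$

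Let $(\mu_j,e_j)$ be the eigensystem of $\mathsf k$. Expand the two functions in (1) as $\sum_j\sqrt{\mu_j}\,u_j(x)e_j$ and $\sum_j\sqrt{\mu_j}\,(Wg)_je_j$. Their $L_2$ inner product gives
$$T_x(g)=\sum_j\mu_j\,u_j(x)\,(Wg)_j,\qquad \|u(x)\|\le1,\qquad \|Wg\|\le C\|g\|_\infty, \tag{2}$$
where $W$ is linear and $\|\cdot\|$ is the $\ell_2$ norm.

Form (2) remains valid if the $\mu_j$ are only upper bounds on the eigenvalues. If both norms in (1) are replaced by the $L_2$ norm, then (2) holds with $\mu_j\equiv1$.

## 3 Exploration with Latent Variable Models

An elliptical bonus charges for every new direction in feature space, and without eigendecay there may be infinitely many. We charge instead for probability mass that earlier episodes did not cover. The algorithm uses deterministic history-dependent policies and a look-back parameter $m\in\{1,2\}$.

**Density-Ratio Bonus.** Let $Q_t^{T,\pi}$ be the density of $x_t$ given $x_{0:t-m}$ under $(T,\pi)$. The conditioning is empty when $t<m$. This density is obtained by composing kernels, so it is defined for every history. Given the fitted model $\hat T_k$ and the earlier episodes, define
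$$\hat G_k=\sum_{i<k}\sum_{t<\ell_i}Q_t^{\hat T_k,\pi_i}(\cdot\,|\,x^i_{0:t-m}),\qquad b_t^\pi=\frac{\lambda Q_t^{\hat T_k,\pi}}{\hat G_k+\lambda Q_t^{\hat T_k,\pi}}\in[0,1],$$
with $0/0=0$. We treat $b_t^\pi(x_t)$ as the probability of jumping to a state of maximal value. The resulting optimistic cost is
$$\hat J_k(\pi)=\mathbb E_{\hat T_k,\pi}\Big[(1-r(x_{\ell-1}))\prod_{t<\ell}\big(1-b_t^\pi(x_t)\big)\Big]. \tag{3}$$

**Planning.** For $m=1$, minimizing (3) is discounted dynamic programming in the fitted model. It amounts to finding the fixed point of the $\gamma$-contraction
$$F(x)=(1-\gamma)(1-r(x))+\gamma\,\mathbb E_{s'\sim\hat T_k(\cdot|x)}\min_{a'}\frac{\hat G_k(s',a')\,F(s',a')}{\hat G_k(s',a')+\lambda\hat T_k(s'|x)}.$$
So $m=1$ uses MLE, planning, and evaluation of the fitted density. For $m=2$, the objective still involves only the fitted model, but the bonus depends on the preceding decision rule. We make no claim of computational efficiency in that case.

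**The Complete Algorithm.**

> **Algorithm 1: Online Exploration with a Density-Ratio Bonus**
>
> **Input:** class $\mathcal P$, look-back $m$, parameter $\lambda$, accuracy $\varepsilon$, number of episodes $N$.
>
> For $k=1,\dots,N$:
> 1. Let $\hat T_k\in\mathcal P$ maximize the likelihood of all transitions observed so far.
> 2. Choose $\pi_k$ with $\hat J_k(\pi_k)\le\inf_\pi\hat J_k(\pi)+\varepsilon/(4H)$.
> 3. Run $\pi_k$ for one episode.
>
> **Return** the uniform mixture of $\pi_1,\dots,\pi_N$.

As in LV-Rep, Step 1 is equivalent to maximizing the evidence lower bound when the variational family contains the posteriors.

## 4 Theoretical Analysis

**Assumption 1 (Realizability).** The class $\mathcal P$ is finite and contains $T^*$.

**Assumption 2 (Normalization).** The transition $T^*$ satisfies (2) for some $C$ and some sequence $\mu_1\ge\mu_2\ge\dots\ge0$.

*Remark 1.* These assumptions are weaker than those of Ren et al. (2023). Only the true model is normalized, the features may be signed, and there is no compactness, trace or decay condition.

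**Definition 1 (Spectral Complexity).** Let
$$d=\min_{n\ge0}\{n+C^2\mu_{n+1}^2\},\qquad \sigma_j=\min\{\sqrt d,\;C\mu_j\},$$
$$n_1(\tau)=\max\{j:\sigma_j\ge\tau\sqrt j\},\qquad n_2(\tau)=\min\{n_1(\tau),\lfloor dA\rfloor\}.$$
For $m\in\{1,2\}$, define
$$\Gamma_m(\tau)=\Big(\sum_{j\le n_m(\tau)}\sigma_j^2\Big)^{1/2}.$$

We always have $d/3\le\Gamma_2(\tau)\le d\sqrt A$ and $d\le C^2\mu_1^2$. Thus $\Gamma_2$ stays bounded as $\varepsilon\to0$.

**Theorem 1 (PAC Guarantee for Online Exploration, Informal).** *Under Assumptions 1 and 2, Algorithm 1 with look-back $m$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after*
$$N=O\left(\frac{\Gamma_m(\tau)\,A\,\log(5|\mathcal P|/\delta)}{(1-\gamma)^3\varepsilon^2}\,\log\frac e\tau\right)\ \text{episodes.}$$

**Theorem 2 (Lower Bound, Informal).** *For every spectrum, within the parameter range of Theorem 13, there is a class of latent variable models satisfying (1) on which every algorithm needs*
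$$N=\Omega\left(\frac{\Gamma_2(\tau)\,A\,\log|\mathcal P|}{(1-\gamma)^3\varepsilon^2}\right)\ \text{episodes.}$$

The table evaluates these bounds. Here $L=\log(5|\mathcal P|/\delta)$ and $\varrho=\min\{A,\tau^{-2/(2\beta+1)}\}$. We omit constants depending on the decay parameters, the factor $\log(e/\tau)$, and additional logarithms in the earlier bounds.

| Spectrum | Ren et al. (2023) | This paper |
|---|---|---|
| $\beta$ nonzero eigenvalues | $C\beta^3A^2H^4L/\varepsilon^2$ | at most $\beta AH^3L/\varepsilon^2$ |
| $\mu_j=e^{-cj^\beta}$ | $CA^2H^4L/\varepsilon^2$ | $\log^{1/\beta}(2+C)\,AH^3L/\varepsilon^2$ |
| $\mu_j=j^{-\beta}$, $\beta>1$ | $(CA^2H^4L/\varepsilon^2)^{\frac{\beta+1}{\beta-1}}$ | $C^{\frac2{2\beta+1}}AH^3L/\varepsilon^2$ |
| $\mu_j=j^{-\beta}$, $\frac12<\beta\le1$ | none | $C^{\frac2{2\beta+1}}AH^3L/\varepsilon^2$ |
| $\mu_j=j^{-1/2}$ | none | $C\sqrt{\log(e\varrho)}\,AH^3L/\varepsilon^2$ |
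| $\mu_j=j^{-\beta}$, $0<\beta<\frac12$ | none | $C^{\frac2{2\beta+1}}\varrho^{\frac12-\beta}AH^3L/\varepsilon^2$ |
| $\mu_j\equiv1$ ($L_2$ case) | none | $C^2\min\{\sqrt A,H^2/\varepsilon\}\,AH^3L/\varepsilon^2$ |

*Remark 2.* The first four rows, which include all regimes of Ren et al. (2023), are attained with $m=1$. The last three use $m=2$. Even in the $L_2$ case, $m=1$ gives the dimension-free bound $\tilde O(C^2AH^5L/\varepsilon^3)$.

*Remark 3.* The main step is to find a function of small mass, an *envelope*, that nearly dominates all reachable state distributions. If $\int\mathsf k(z,z)\,dz\le1$, the reproducing property gives $p(z|x)\le\sqrt{\mathsf k(z,z)}$ and hence an easy envelope of mass $C$. The optimal coefficient in that case is only $O(C^{2/3})$.

Without decay, the one-step laws $T_x$ need not have any small envelope. For example, let each of $n$ states move to its own private state with probability $n^{-1/2}$, and otherwise to a common sink. Then (2) holds with $\mu_j\equiv1$ and $C=2$, while $\int\sup_xT_x\ge\sqrt n$. However, no policy can concentrate on one of those $n$ states in the first place. Theorem 6 exploits this by applying Grothendieck's inequality to two consecutive transitions.

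## 5 Related Work

The closest results concern finite rank. After the work of Agarwal et al. (2020), Uehara et al. (2022) and Cheng et al. (2023), Huang & Cheng (2026) proved the rate $\tilde\Theta(\mathrm{rank}\cdot AH^3\log|\mathcal P|/\varepsilon^2)$ for time-homogeneous episodic MDPs, with polynomial computation beyond MLE. The first row of our table is the discounted counterpart of their rate, and we do not claim that rate as new. Our contribution is the dependence on the spectrum and on $C$, which replaces the rank and remains finite in infinite dimension. Later analyses of infinite-dimensional representations retain decay assumptions (Zhang et al., 2023; *Spectral Representation-based Reinforcement Learning*, 2025). RL with a known kernel on state-action pairs (Hu & Simchi-Levi, 2026) is a different problem, with neither unknown features nor a finite model class.

Envelopes are a form of coverability (Xie et al., 2023), and our potential argument follows theirs. The regularized density ratio comes from the coverage objectives of Amortila et al. (2024). Golowich et al. (2023) greedily construct dimension-free policy covers under an $\ell_1$ normalization. A Hilbert space normalization gives no such one-step control, as Remark 3 shows.

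Our objective (3) counts the bonus at most once per trajectory, as do the truncated values of Cheng et al. (2023) and the first-mark bonus of Huang & Cheng (2026). Our lower bound shares with Huang & Cheng (2026) the mechanism of waiting for a favorable state before one irreversible action. It also uses a navigation tree, as in Domingues et al. (2021), and the classical second-moment method for mixtures. The new element is the allocation of reach probabilities according to the spectrum.

## 6 Conclusion

We have characterized the sample complexity of online RL with latent variable representations for every spectrum, up to the factor $\log(e/\tau)$. Eigendecay is unnecessary for the rate $\varepsilon^{-2}$, and only the first $O(dA)$ eigenvalues matter. Our lower bound is a worst case over kernels with the given spectrum, so a particular kernel may be easier. It remains open whether ordinary dynamic programming can attain the optimal rate when $\beta<1/2$.

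## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
- Y. Cheng, R. Huang, J. Yang, Y. Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. ICLR, 2023.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457, 2023.
- H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Math. 12, 1960.
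- G. Pisier. Grothendieck's theorem, past and present. Bull. AMS 49, 2012.
- T. Ren, C. Xiao, T. Zhang, N. Li, Z. Wang, S. Sanghavi, D. Schuurmans, B. Dai. Latent variable representation for reinforcement learning. ICLR, 2023. arXiv:2212.08765.
- *Spectral Representation-based Reinforcement Learning.* arXiv:2512.15036, 2025.
- M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- H. Zhang, T. Ren, C. Xiao, D. Schuurmans, B. Dai. Provable representation with efficient planning for partial observable reinforcement learning. arXiv:2311.12244, 2023.

## A Technical Backgrounds

**Theorem 3 (Little Grothendieck Theorem; Pisier, 2012, Section 5).** *Suppose vectors $w_1,\dots,w_M$ in a real Hilbert space satisfy $\|\sum_ic_iw_i\|\le K\|c\|_\infty$ for all $c$. Then there is a probability vector $\alpha$ such that $\|\sum_ic_iw_i\|^2\le\frac\pi2K^2\sum_i\alpha_ic_i^2$ for all $c$.*

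**Lemma 4.** *Let $W$ be linear with $\|Wg\|\le K\|g\|_\infty$. Let $B_1,\dots,B_M$ be disjoint and put $w_i=W\mathbf 1_{B_i}$.*

*(a) There is a positive probability vector $\alpha$ with $\sum_i\langle v,w_i\rangle^2/\alpha_i\le2K^2\|v\|^2$ for all $v$.*

*(b) For every Hilbert–Schmidt operator $Y$, $\sum_i\|Yw_i\|\le\sqrt2K\|Y\|_{\rm HS}$.*

*(c) For bounded $g_1,\dots,g_M$, $\sum_i\|Wg_i\|^2\le2K^2\|\sum_ig_i^2\|_\infty$.*

*Proof.* Mix the vector from Theorem 3 with the uniform vector, so that it becomes positive and $\pi/2$ is replaced by $2$. The map $c\mapsto\sum_ic_iw_i/\sqrt{\alpha_i}$ then has Euclidean operator norm at most $\sqrt2K$. Taking its adjoint gives (a).

Summing (a) over the rows of $Y$ gives $\sum_i\|Yw_i\|^2/\alpha_i\le2K^2\|Y\|_{\rm HS}^2$. Cauchy–Schwarz then gives (b).

For simple functions on a common partition, (c) follows by applying Theorem 3 to that partition and summing over $i$. Uniform approximation gives the general case. ∎

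We write $D_{\rm H}^2(P,Q)=\int(\sqrt P-\sqrt Q)^2\le2$. This distance obeys the triangle and data processing inequalities, and $\mathrm{TV}\le D_{\rm H}$. For $0\le f\le1$, the triangle inequality in $L_2$ gives
$$\sqrt{P(f)}\le\sqrt{Q(f)}+D_{\rm H}(P,Q). \tag{4}$$

## B Main Proof

### B.1 Technical Conditions

Taking $g=1$ in (2) shows that $C\mu_1\ge1$, so $d\ge1$. In Sections B.1 and B.2, $\tau\in(0,1]$ is arbitrary.

**Lemma 5 (Properties of the Spectral Complexity).** *For $m\in\{1,2\}$:*

*(a) If $j\le(d+1)/2$, then $\sigma_j^2\ge(d+1)/2$. Hence $n_m\ge\lfloor(d+1)/2\rfloor$ and $\Gamma_m\ge d/3$.*

*(b) $\Gamma_m\ge\tau n_m$ and $\sigma_{n_m+1}\sqrt{n_m+1}\le\sqrt2\,\Gamma_m$.*

*(c) If $1\le\kappa\le1/\tau$, then $\Gamma_m(\tau)\le\sqrt2\,\kappa\,\Gamma_m(\kappa\tau)$.*

*Proof.* (a) The definition of $d$ gives $C^2\mu_j^2\ge d+1-j$. For $j\le(d+1)/2$, this yields $\sigma_j^2\ge(d+1)/2\ge j$. Therefore $\Gamma_m^2\ge(d+1)^2/8$.

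(b) Monotonicity gives $\Gamma_m\ge\sigma_{n_m}\sqrt{n_m}$, and both claims follow.

(c) Each $j\le n_m(\tau)/\kappa^2$ satisfies $\sigma_j\ge\tau\sqrt{n_m(\tau)}\ge\kappa\tau\sqrt j$. Since also $n_m(\kappa\tau)\ge1$, we get $n_m(\kappa\tau)\ge n_m(\tau)/(2\kappa^2)$. The running averages of $\sigma_j^2$ are nonincreasing, which proves (c). ∎

**Evaluation of the table.** With $\beta$ nonzero eigenvalues, $d\le\beta$ and $\Gamma_m^2\le\beta d\le\beta^2$. Under exponential decay, $d\asymp\log^{1/\beta}(2+C)$ and $\sum_j\sigma_j^2=O(d^2)$.

For $\mu_j=j^{-\beta}$, put $D=C^{2/(2\beta+1)}$. Then
$$d\asymp D,\qquad \sigma_j^2\asymp D\min\{1,(D/j)^{2\beta}\},\qquad n_1\asymp D\tau^{-2/(2\beta+1)},\qquad n_2\asymp D\varrho.$$
Summing over $j$ gives the remaining rows. Finally, $\sum_j\mu_j\le1$ implies $\mu_j\le1/j$, and hence $\Gamma_m=O(C^{2/3})$.

### B.2 An Envelope for the Reachable Distributions

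Let $\mathcal K_1=\{\rho_0\}\cup\{T^*_x:x\in\mathcal X\}$. Let $\mathcal K_2$ consist of $\rho_0$ and all mixtures $\int T^*_x\,\omega(dx)$, where $\omega$ is a distribution on $\mathcal X$ whose state marginal lies in $\mathcal K_1$. For every policy and history, the state marginal of $Q_t^{T^*,\pi}$ lies in $\mathcal K_m$.

**Theorem 6 (Envelope).** *Under Assumption 2, there is a function $\nu\ge0$ on $\mathcal S$ such that*
$$\int\nu\le50\,\Gamma_m(\tau)\qquad\text{and}\qquad\int(\xi-\nu)_+\le\tau\quad\text{for all }\xi\in\mathcal K_m.$$

**Notation.** Put $\phi_j(x)=C\mu_ju_j(x)$ and replace $W$ by $W/C$. Then $T_x^*(g)=\langle\phi(x),Wg\rangle$ and $\|Wg\|\le\|g\|_\infty$. Let $n_0$ attain the minimum defining $d$. Then $n_0\le d$, and $C\mu_j=\sigma_j\le\sqrt d$ for $j>n_0$.

The first lemma is a regularized form of the design argument of Kiefer & Wolfowitz (1960).

**Lemma 7 (Whitening).** *There is a finite-rank $\Sigma\succeq0$ such that $R=(I+\Sigma)^{-1/2}$ and $\tilde W=R^{-1}W$ satisfy*
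$$\|R\phi(x)\|^2\le2d,\qquad\|\tilde Wg\|^2\le2\|g\|_\infty^2.$$
*Consequently, for $\xi_1,\dots,\xi_M\in\mathcal K_1$ and bounded $g_1,\dots,g_M$,*
$$\sum_i\xi_i(g_i)^2\le9d\,\Big\|\sum_ig_i^2\Big\|_\infty. \tag{5}$$

*Proof.* Let $B=C^2\mu_1^2\ge1$. On the convex hull of $\{\phi(x)\phi(x)^\top\}$ we have $\log\det(I+\Sigma)\le\operatorname{Tr}\Sigma\le B$. Choose $\Sigma$ in this hull within $1/(4B^2)$ of the supremum.

Fix $\phi=\phi(x)$ and let $f(a)=\log\det(I+(1-a)\Sigma+a\phi\phi^\top)$. On $[0,1]$,
$$f''\ge-\|\phi\phi^\top-\Sigma\|_{\rm HS}^2\ge-2B^2.$$
Thus $af'(0)-a^2B^2\le1/(4B^2)$. Taking $a=1/(2B^2)$ gives
$$f'(0)=\|R\phi\|^2-\operatorname{Tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le1.$$
The operator $\Sigma(I+\Sigma)^{-1}$ is dominated by both $I$ and $\Sigma$. Its trace is therefore at most $n_0+\sum_{j>n_0}\Sigma_{jj}\le n_0+C^2\mu_{n_0+1}^2=d$. This proves the first bound.

For the second, $\|\tilde Wg\|^2=\|Wg\|^2+\langle Wg,\Sigma Wg\rangle$, and the last term is an average of values $T_x^*(g)^2\le\|g\|_\infty^2$.

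Finally, $T_x^*(g)^2=\langle R\phi(x),\tilde Wg\rangle^2\le2d\|\tilde Wg\|^2$. By Lemma 4(c), the terms of (5) with $\xi_i\ne\rho_0$ contribute at most $8d\|\sum_ig_i^2\|_\infty$. By Jensen's inequality, the others contribute at most $\|\sum_ig_i^2\|_\infty$. ∎

**Lemma 8 (Disjoint Targets).** *For $\xi_1,\dots,\xi_M\in\mathcal K_m\setminus\{\rho_0\}$ and disjoint sets $B_1,\dots,B_M$,*
$$\sum_i\xi_i(B_i)\le23\,\Gamma_m+M\tau/2.$$

*Proof.* Write $\xi_i(B_i)=\mathbb E_{x\sim\omega_i}\langle\phi(x),w_i\rangle$ with $w_i=W\mathbf 1_{B_i}$. For $m=1$, $\omega_i$ is a point mass. For $m=2$, its state marginal $\xi_i'$ lies in $\mathcal K_1$. Let $n=\max\{n_0,n_m\}$. Split $\phi=\phi^{\rm h}+\phi^{\rm m}+\phi^{\rm t}$ along the coordinates $j\le n_0$, $n_0<j\le n$, and $j>n$.

*Head.* Since $\|R\|\le1$, we have $\|R\phi^{\rm h}\|\le\sqrt{2d}+\sqrt d\le\frac52\sqrt d$. These vectors lie in a fixed subspace of dimension $n_0$, with orthogonal projection $\Pi$. By Lemma 4(b), the head contributes at most
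$$\tfrac52\sqrt d\sum_i\|\Pi\tilde W\mathbf 1_{B_i}\|\le5\sqrt{dn_0}\le15\,\Gamma_m.$$

*Middle.* We have $|\langle\phi^{\rm m},w_i\rangle|\le\|Yw_i\|$ for $Y=\operatorname{diag}(\sigma_j\mathbf 1\{n_0<j\le n\})$. Since $\|Y\|_{\rm HS}\le\Gamma_m$, Lemma 4(b) bounds this contribution by $\sqrt2\,\Gamma_m$.

*Tail.* We have $\|\phi^{\rm t}\|\le\bar\sigma:=\sigma_{n_m+1}$. There are two cases.

Suppose $n_m=n_1$. Then $\bar\sigma<\tau\sqrt{n_m+1}$. Lemma 4(c) gives $\sum_i\|w_i\|^2\le2$. By Lemma 5(b), the tail contributes at most
$$\bar\sigma\sqrt{2M}\le M\tau/2+\bar\sigma^2/\tau\le M\tau/2+\sqrt2\,\Gamma_m.$$

Otherwise $m=2$ and $n_2+1>dA$. Take $\alpha$ from Lemma 4(a) and define
$$g_i(s)=\max_a|\langle\phi^{\rm t}(s,a),w_i\rangle|/\sqrt{\alpha_i}.$$
Bounding the squared maximum by a sum over actions gives $\sum_ig_i(s)^2\le2A\bar\sigma^2$. By Cauchy–Schwarz, (5) and Lemma 5(b), the tail contributes at most
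$$\sum_i\sqrt{\alpha_i}\,\xi_i'(g_i)\le\Big(\sum_i\xi_i'(g_i)^2\Big)^{1/2}\le\bar\sigma\sqrt{18dA}\le6\,\Gamma_2.$$

Adding the three contributions proves the lemma. ∎

*Proof of Theorem 6.* Start with $\nu=\rho_0$. While some $\xi\in\mathcal K_m$ has $\int(\xi-\nu)_+>\tau$, replace $\nu$ by $\max\{\nu,\xi\}$. After $M$ steps, partition $\mathcal S$ according to which selected density is largest. Lemma 8 gives
$$1+M\tau\le\int\nu\le1+23\Gamma_m+M\tau/2.$$
Hence the process stops with $M\tau\le46\Gamma_m$, and $\int\nu\le1+46\Gamma_m\le50\Gamma_m$. ∎

### B.3 Proof for the Online Setting

**Theorem 9 (PAC Guarantee for Online Exploration, Formal).** *There is an absolute constant $c$ with the following property. Suppose Assumptions 1 and 2 hold and $\delta\in(0,1)$. Let $L=\log(5|\mathcal P|/\delta)$, $\lambda=804L/\tau$, and*
$$N\ge c\,\Gamma_m(\tau)AH^3L\,\varepsilon^{-2}\log(e/\tau).$$
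*Then Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

**Notation.** In episode $k$, put
$$\zeta(x)=D_{\rm H}(\hat T_{k,x},T_x^*),\qquad v(x)=\mathrm{TV}(\hat T_{k,x},T_x^*)\le\min\{1,\zeta(x)\}.$$
Let $Q^*_{i,t}=Q_t^{T^*,\pi_i}(\cdot|x^i_{0:t-m})$ and $G_k^*=\sum_{i<k}\sum_{t<\ell_i}Q^*_{i,t}$. By Lemma 17, with probability at least $1-4\delta/5$, for all $k$ and all $0\le f\le1$,
$$G_k^*(\zeta^2)\le12L,\qquad \hat G_k(\zeta^2)\le136L,\qquad G_k^*(f)\le2\hat G_k(f)+56L. \tag{6}$$

Take $\nu$ from Theorem 6 at level $\tau_0=\tau/44$, and extend it by $\nu(s,a)=\nu(s)$. By Lemma 5(c),
$$\int_{\mathcal X}\nu\le K:=3200A\,\Gamma_m(\tau).$$
Since $\sum_a(q_a-\nu)_+\le(\sum_aq_a-\nu)_+$ for nonnegative $q_a$, we also have $\int(Q^*_{i,t}-\nu)_+\le\tau_0$. With $\bar\ell=\lambda/L$, define
$$\bar Q_{i,t}=\min\{Q^*_{i,t},\nu\},\qquad \bar G_k=\sum_{i<k}\mathbf 1\{\ell_i\le\bar\ell\}\sum_{t<\ell_i}\bar Q_{i,t},\qquad \psi_k=\frac{\lambda\nu}{\bar G_k+\lambda\nu},$$
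$$U_{k,t}=\bar Q_{k,t}(\psi_k),\qquad Z_k=\mathbf 1\{\ell_k\le\bar\ell\}\sum_{t<\ell_k}U_{k,t}\in[0,\bar\ell].$$
We write $\mathbb E_k$ for expectation given the episodes before $k$.

**Lemma 10 (Almost Optimism).** *On the event (6), $\hat J_k(\pi)\le J(\pi)+136HL/\lambda$ for every deterministic policy $\pi$.*

*Proof.* Fix $\ell$. Put
$$c_t=\mathbb E_{T^*,\pi}[1-r(x_{\ell-1})\,|\,x_{0:t}],\qquad b_t=b_t^\pi(x_t),\qquad S_t=\prod_{u<t}(1-b_u).$$
Let $\hat{\mathbb E}$ denote expectation under $(\hat T_k,\pi)$, under which $b_t>0$ almost surely. For $t\le\ell-2$, (4) and Cauchy–Schwarz give
$$(1-b_t)\,\hat{\mathbb E}[c_{t+1}|x_{0:t}]\le(1-b_t)\big(\sqrt{c_t}+\zeta(x_t)\big)^2\le c_t+\frac{1-b_t}{b_t}\zeta(x_t)^2.$$
Given $x_{0:t-m}$, the pair $x_t$ has density $Q=Q_t^{\hat T_k,\pi}$, and $(1-b_t)/b_t=\hat G_k(x_t)/(\lambda Q(x_t))$. So the last term has expectation at most $\hat G_k(\zeta^2)/\lambda$. As $S_t\le1$,
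$$\hat{\mathbb E}[S_{t+1}c_{t+1}]\le\hat{\mathbb E}[S_tc_t]+136L/\lambda.$$
Sum over $t$, use $S_\ell\le S_{\ell-1}$, and average over $\ell$. The law of $x_0$ is the same in both models, so the initial term averages to $J(\pi)$. ∎

**Lemma 11 (Change of Measure).** *For every $0\le f\le1$,*
$$Q^*_{k,t}(f)\le\tau_0+U_{k,t}+G_k^*(f^2)/\lambda.$$

*Proof.* We have $Q^*_{k,t}(f)\le\tau_0+\bar Q_{k,t}(f)$. For $\psi\in(0,1]$,
$$f\le\psi+\frac{1-\psi}{\psi}f^2.$$
This is clear if $f\le\psi$, and otherwise the last term is at least $(1-\psi)f\ge f-\psi$. Integrate against $\bar Q_{k,t}$ with $\psi=\psi_k$. On $\{\nu>0\}$ we have $\bar Q_{k,t}(1-\psi_k)/\psi_k\le\bar G_k/\lambda\le G_k^*/\lambda$, which gives the claim. ∎

**Lemma 12 (Regret of One Episode).** *On the event (6),*
$$J(\pi_k)-J(\pi^*)\le\frac{3\varepsilon}{4H}+11\,\mathbb E_kZ_k.$$

*Proof.* Fix $\ell$, and take expectations under $(T^*,\pi_k)$. Abbreviate $b_t=b_t^{\pi_k}$, $Q_t^*=Q^*_{k,t}$, $\hat Q_t=Q_t^{\hat T_k,\pi_k}$ and $U_t=U_{k,t}$.

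A stepwise coupling bounds the total variation between the two trajectory laws by $\sum_{t<\ell}\mathbb Ev(x_t)$. Also, $1-\prod_t(1-b_t(x_t))\le\sum_tb_t(x_t)$. Hence, conditionally on $\ell$, the difference $J(\pi_k)-\hat J_k(\pi_k)$ is at most
$$\sum_{t<\ell}\mathbb E\big[Q_t^*(v)+Q_t^*(b_t)\big]. \tag{7}$$

Lemma 11 and (6) give
$$Q_t^*(v)\le\tau_0+U_t+12L/\lambda. \tag{8}$$

Next, $\hat G_kb_t\le\lambda\hat Q_t$ pointwise, so (6) implies $G_k^*(b_t^2)\le2\lambda\hat Q_t(b_t)+56L$. Lemma 11 with $f=b_t/4$ yields
$$Q_t^*(b_t)\le4\tau_0+4U_t+\tfrac12\hat Q_t(b_t)+14L/\lambda.$$
Since $\hat Q_t(b_t)\le Q_t^*(b_t)+\mathrm{TV}(\hat Q_t,Q_t^*)$, we obtain
$$Q_t^*(b_t)\le8\tau_0+8U_t+28L/\lambda+\mathrm{TV}(\hat Q_t,Q_t^*).$$

The same coupling, over at most two transitions, gives $\sum_{t<\ell}\mathbb E\,\mathrm{TV}(\hat Q_t,Q_t^*)\le2\sum_{t<\ell}\mathbb EQ_t^*(v)$. Together with (8), this bounds (7) by
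$$\sum_{t<\ell}\mathbb E\,[11\tau_0+11U_t+64L/\lambda].$$

Use this bound when $\ell\le\bar\ell$, and the bound $1$ otherwise. As $\Pr(\ell>\bar\ell)\le HL/\lambda$,
$$J(\pi_k)-\hat J_k(\pi_k)\le11H\tau_0+65HL/\lambda+11\,\mathbb E_kZ_k.$$
Now apply the choice of $\pi_k$ and Lemma 10 with $\pi=\pi^*$. The planning error, $11H\tau_0$ and $201HL/\lambda$ each equal $\varepsilon/(4H)$. ∎

*Proof of Theorem 9.* We have $0\le\bar G_{k+1}-\bar G_k\le\bar\ell\nu\le\lambda\nu$. Since $a\le2\log(1+a)$ on $[0,1]$,
$$Z_k=\lambda\int\nu\,\frac{\bar G_{k+1}-\bar G_k}{\bar G_k+\lambda\nu}\le2\lambda\int\nu\log\frac{\bar G_{k+1}+\lambda\nu}{\bar G_k+\lambda\nu},$$
where the integrals are over $\{\nu>0\}$. Telescope and apply Jensen's inequality, using $\int\bar G_{N+1}\le N\bar\ell$ and the monotonicity of $K\mapsto K\log(1+a/K)$. This gives
$$\sum_kZ_k\le2\lambda K\log\Big(1+\frac N{LK}\Big).$$

Lemma 16, applied to $Z_k/\bar\ell$, shows that $\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2\lambda$ with probability at least $1-\delta/5$. With $y=N/(LK)$, it follows that
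$$\frac{11}N\sum_k\mathbb E_kZ_k\le\frac{11\cdot804}{\tau}\cdot\frac{4\log(1+y)+2}{y}.$$
Note that $H/(\tau\varepsilon)=H^3/\varepsilon^2\le\tau^{-2}$. So the right side is at most $\varepsilon/(4H)$ once $y\ge c'H^3\varepsilon^{-2}\log(e/\tau)$, for an absolute constant $c'$. Averaging Lemma 12 over $k$ and multiplying by $H$ finishes the proof. ∎

### B.4 Proof of the Lower Bound

**Theorem 13 (Lower Bound, Formal).** *There are absolute constants $c_1,c_2>0$ with the following property. Take any nonincreasing nonnegative sequence $(\mu_j)$ and any $C$ for which $d\ge24$. Suppose*
$$A\ge2,\qquad H\ge\log_2d,\qquad0<\varepsilon\le c_1H,\qquad\Lambda\ge c_2\log(dAH).$$
*Then there are a compact $\mathcal Z\subset\mathbb R$, a continuous kernel whose $j$-th eigenvalue is at most $\mu_j$, and a class $\mathcal P$ of latent variable models satisfying (1), with $\log|\mathcal P|\le\Lambda$, such that the following holds. If an $N$-episode algorithm returns an $\varepsilon$-optimal policy with probability at least $1/2$ in every model of $\mathcal P$, then*
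$$N\ge c_1\,\Gamma_2(\tau)\,AH^3\Lambda/\varepsilon^2.$$

**Allocating the spectrum.** Let $\kappa=160\cdot768$ and take $c_1\le1/\kappa$. Write $n=n_2(\kappa\tau)$ and $\Gamma=\Gamma_2(\kappa\tau)$. Choose a power of two $h\in(d/48,d/24]$, and put $j_0=2h+1\le d/8$.

By Lemma 5(a), $n\ge4j_0$ and
$$\sum_{j\le j_0}\sigma_j^2\le j_0d\le\sum_{j_0<j\le4j_0}\sigma_j^2.$$
So the indices in $(j_0,n]$ carry at least $\Gamma^2/2$. Since $n\le48hA$, the first $\min\{hA,n-j_0\}$ of them carry at least $\Gamma^2/96$.

For these indices, set $p_j=\sigma_j^2/(4\Gamma)\le3/4$. Discard those with $p_j<\Gamma/(768n)$, and call the remaining set $\mathcal J$. By Lemma 5(a) and (b),
$$|\mathcal J|\le hA,\qquad \bar p:=\sum_{j\in\mathcal J}p_j\ge\frac\Gamma{768},\qquad p_j\ge\max\Big\{160\tau,\frac1{2304A}\Big\}.$$

Define
$$q_j=\frac{p_j}{\lceil Hp_j\rceil}\le\frac1H,\qquad \Delta_j=\frac{80\tau}{q_j},\qquad M=\lceil e^{\Lambda/2}\rceil.$$
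If $Hp_j\le1$, then $q_j=p_j$. Otherwise $q_j\ge1/(2H)$. In both cases, $\Delta_j\le1/2$ and $1/q_j\le2304AH$.

**The MDPs.** The actions are $0,\dots,A-1$. There are three kinds of states:

- the nodes of a complete binary tree with $h$ leaves, whose root is the initial state;
- two absorbing states, *good* and *bad*;
- triples $(j,b,y)$ with $j\in\mathcal J$, $b\in\{1,\dots,\lceil Hp_j\rceil\}$ and $y\in\{\pm1\}^M$.

The reward is $1$ at good, $0$ at bad, and $1/2$ elsewhere. At an internal node, action $0$ moves left and all other actions move right.

Assign each $j\in\mathcal J$ its own leaf-action pair. With probability $p_j$, that pair leads to $(j,b,y)$ with $b$ and $y$ independent and uniform. Otherwise it stays at the leaf. Unassigned pairs also stay. Thus any step enters the *block* $(j,b)$ with conditional probability at most $q_j$.

At $(j,b,y)$, action $0$ returns to the leaf of $j$. An action $a\ne0$ *commits* to the *option* $o=(j,b,a)$ and moves to good or bad. In the null model $T_0$, these outcomes are equally likely. The model $T_{o,\theta}$, for $\theta\in[M]$, differs only in that committing to $o$ leads to good with probability $\frac12+\Delta_jy_\theta$.

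Let $\mathcal P$ consist of all these models. There are at most $dA^2H$ options, so $\log|\mathcal P|\le\Lambda$ when $c_2$ is large enough.

**Lemma 14 (Normalization).** *All these models satisfy (1) for a common kernel as in Theorem 13.*

*Proof.* Number the tree nodes and absorbing states $1,\dots,j_0$, and put $p_j=1$ for these indices. For $j\in[j_0]\cup\mathcal J$, take disjoint closed intervals $I_j$ of length $2p_j^2/\mu_j$. On their union $\mathcal Z$, define
$$\mathsf k(z,z')=\sum_j\frac{\mu_j}{|I_j|}\mathbf 1_{I_j}(z)\mathbf 1_{I_j}(z').$$
This kernel is continuous, and its nonzero eigenvalues form a subsequence of $(\mu_j)$. A function equal to $f_j$ on $I_j$ has squared RKHS norm $\sum_jf_j^2|I_j|/\mu_j$.

On $I_j$, the decoder emits state $j$ if $j\le j_0$, and a uniform $(j,b,y)$ otherwise. The encoder spreads each transition probability uniformly over the corresponding interval. It uses at most two intervals and places mass at most $p_j$ on $I_j$. Each interval therefore contributes at most $p_j^2/(|I_j|\mu_j)=1/2$ to its squared norm.

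For $\|g\|_\infty\le1$, the square of the second norm in (1) is at most
$$\sum_j\frac{|I_j|}{\mu_j}\le2C^2\sum_j\frac{p_j^2}{\sigma_j^2}\le2C^2\Big(\frac{2j_0}d+\frac1{16}\Big)\le C^2.\qquad∎$$

For $o=(j,b,a)$, write $q_o=q_j$ and $\Delta_o=\Delta_j$.

**Lemma 15 (Separation).** *Fix $o$. Any policy, possibly randomized and history-dependent, is $\varepsilon$-optimal in $T_{o,\theta}$ for at most $1600$ values of $\theta$.*

*Proof.* Define the vector
$$c(\pi)=\mathbb E\sum_t\gamma^t\,\mathbf 1\{\text{commit to }o\text{ at time }t\}\,y_t\in\mathbb R^M.$$
It is the same in all models, because they agree until the commitment. In $T_{o,\theta}$,
$$V^\pi=H/2+\gamma H\Delta_o\,c_\theta(\pi).$$
For a unit vector $w$ and uniform $y$, we have $\mathbb E|\langle w,y\rangle|\le1$. Bounding commitments by visits to the block gives $\langle w,c(\pi)\rangle\le Hq_o$. Hence $\|c(\pi)\|\le Hq_o$.

Now consider the policy that goes to the correct leaf and keeps trying until it sees the correct block with $y_\theta=1$, and then commits to $o$. Each attempt takes at most two steps and succeeds with probability $q_o/2$. Since $1+\log_2h\le H$ and $\gamma^H\ge1/4$, this policy has
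$$c_\theta\ge\frac14\cdot\frac{q_o/2}{1-\gamma^2(1-q_o/2)}\ge\frac{Hq_o}{20}.$$
Also, $\varepsilon/(\gamma H\Delta_o)\le Hq_o/40$. So an $\varepsilon$-optimal policy must have $c_\theta(\pi)\ge Hq_o/40$. The bound on $\|c(\pi)\|$ allows at most $1600$ such coordinates. ∎

*Proof of Theorem 13.* Let $N_o$ be the number of commitments to $o$ during learning. Let $\mathbb E_0$ denote expectation in $T_0$.

**Step 1: some option is rarely tried.** Each episode contains at most one commitment. So the options with $Hp_j>1$ contribute at most $2N$ to $\sum_o\mathbb E_0N_o/(Hq_o)$.

If $Hp_j\le1$, the expected number of commitments at index $j$ is at most $q_j$ times the expected number of plays of its leaf-action pair. The expected total number of steps is $NH$, so these options contribute at most $N$. Therefore
$$\sum_o\frac{\mathbb E_0N_o}{Hq_o}\le3N.$$

Put $t_o=\Lambda/(16\Delta_o^2)$. Since $\sum_oq_o=(A-1)\bar p$,
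$$N_*:=\sum_o\frac{t_o}{Hq_o}=\frac{\Lambda(A-1)\bar p}{102400\,H\tau^2}.$$
Suppose $N\le N_*/30$. Then some option has $\mathbb E_0N_o\le t_o/10$. Fix this $o$. The event $E=\{N_o\le t_o\}$ has probability at least $0.9$ in $T_0$.

**Step 2: its bias is not detected.** Let $R_\theta$ be the product of $1+2\Delta_oy_\theta\chi$ over the first $\lfloor t_o\rfloor$ commitments to $o$, or over all of them if there are fewer. Here $\chi=1$ for good and $\chi=-1$ for bad. On $E$, this is the likelihood ratio of $T_{o,\theta}$ to $T_0$.

Let $R^i\in\mathbb R^M$ be the vector of partial products after $i$ episodes. Under $T_0$ it is a martingale. Each factor has conditional second moment $1+4\Delta_o^2$, so
$$\mathbb E_0(R^i_\theta)^2\le(1+4\Delta_o^2)^{t_o}\le e^{\Lambda/4}.$$

In episode $i$, the average of the coordinates of $R^i$ changes either by zero or by $2\Delta_o\chi\langle R^{i-1},y\rangle/M$, where $y$ comes from a visit to the block of $o$. Bound the squared change by the sum over *all* such visits in that episode. This removes the learner's choice of when to commit. The expected number of visits is at most $Hq_o$, and each draws a fresh uniform $y$. For $\bar R=M^{-1}\sum_\theta R_\theta$, orthogonality of martingale increments gives
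$$\operatorname{Var}_0\bar R\le\frac{4\Delta_o^2Hq_o}{M^2}\sum_{i\le N}\mathbb E_0\|R^{i-1}\|^2\le4\Delta_o^2Hq_oN\,e^{-\Lambda/4}.$$
Using $N\le N_*/30$ and $\bar p\le dA$, we obtain
$$\operatorname{Var}_0\bar R\le\frac{\Lambda A\bar p}{q_o}e^{-\Lambda/4}\le2304\,\Lambda\,dA^3H\,e^{-\Lambda/4}\le0.01$$
when $c_2$ is large enough. Since $\mathbb E_0R_\theta=1$,
$$\frac1M\sum_\theta\mathbb P_{o,\theta}(E^c)=1-\mathbb E_0[\bar R\,\mathbf 1_E]=\mathbb E_0[\bar R\,\mathbf 1_{E^c}]\le0.1+\sqrt{\operatorname{Var}_0\bar R}\le0.2.$$

**Step 3: the output is rarely near-optimal.** Let $F_\theta$ be the event that the output is $\varepsilon$-optimal in $T_{o,\theta}$. Lemma 15 gives $\sum_\theta\mathbf 1_{F_\theta}\le1600$. By Cauchy–Schwarz,
$$\frac1M\sum_\theta\mathbb P_{o,\theta}(E\cap F_\theta)\le\frac1M\sum_\theta\mathbb E_0[R_\theta\mathbf 1_{F_\theta}]\le e^{\Lambda/8}\sqrt{1600/M}\le0.1.$$

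The average success probability is thus at most $0.3$, a contradiction. Hence $N>N_*/30$. The theorem follows from $\bar p\ge\Gamma/768$, Lemma 5(c), and $1/(H\tau^2)=H^3/\varepsilon^2$. ∎

## C Auxiliary Lemmas

**Lemma 16 (Concentration).** *Let $Y_i\in[0,1]$ be adapted to $(\mathcal F_i)$. With probability at least $1-\delta'$, for all $n$,*
$$\sum_{i\le n}\mathbb E[Y_i|\mathcal F_{i-1}]\le2\sum_{i\le n}Y_i+2\log(1/\delta').$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le n}(\frac12\mathbb E[Y_i|\mathcal F_{i-1}]-Y_i)$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Lemma 17 (MLE Generalization Bound).** *The inequalities (6) hold for all $k$ with probability at least $1-4\delta/5$.*

*Proof.* Condition on all episode lengths, which leaves the transition laws unchanged. For $T\in\mathcal P$, put $\zeta_T(x)=D_{\rm H}(T_x,T_x^*)$.

We begin with the standard likelihood argument (see Agarwal et al., 2020). The product over observed transitions of
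$$\sqrt{T(s'|x)/T^*(s'|x)}\;\exp\big(\zeta_T(x)^2/2\big)$$
is a supermartingale. With probability at least $1-\delta/5$, it stays below $e^L$ for every $T$. The likelihood of $\hat T_k$ is at least that of $T^*$, so
$$\sum_{i<k}\sum_{t<\ell_i}\zeta(x_t^i)^2\le2L.$$

For each $T$, apply Lemma 16 to $\zeta_T(x_t^i)^2/2$ three times, with $\delta'=\delta/(5|\mathcal P|)$: along all $t$, along even $t$, and along odd $t$. In each case the filtration reveals the rest of an episode before the first selected term of a later episode. For $u\in\{1,2\}$, we obtain
$$\sum_{i<k}\sum_{t<\ell_i}\mathbb E_{T^*,\pi_i}\big[\zeta(x_t)^2\,\big|\,x^i_{0:t-u}\big]\le12L,$$
where $\zeta$ is held fixed inside the expectation. Taking $u=m$ gives $G_k^*(\zeta^2)\le12L$.

Let $\hat Q_{i,t}$ denote the summands of $\hat G_k$. For $m=1$, data processing gives $D_{\rm H}^2(\hat Q_{i,t},Q^*_{i,t})\le\zeta(x^i_{t-1})^2$. For $m=2$, replacing the two transitions one at a time gives
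$$D_{\rm H}^2(\hat Q_{i,t},Q^*_{i,t})\le2\zeta(x^i_{t-2})^2+2\,\mathbb E_{T^*,\pi_i}\big[\zeta(x_{t-1})^2\,\big|\,x^i_{0:t-2}\big].$$
Here $\zeta$ is taken to be zero at negative times. In both cases, the squared distances sum to at most $28L$.

By (4), for every $0\le f\le1$,
$$G_k^*(f)\le2\hat G_k(f)+56L,\qquad \hat G_k(f)\le2G_k^*(f)+56L.$$
Taking $f=\zeta^2/2$ in the second inequality gives $\hat G_k(\zeta^2)\le136L$. ∎
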